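# Chordal Decomposition of DeepSDP by Orthogonal Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidefinite programs can certify quadratic input-output properties of neural networks, but they involve a matrix inequality that grows with the number of neurons. Xue, Lindemann, and Alur proved that the inequality of DeepSDP can be replaced without loss by a chain of small ones, giving the program Chordal-DeepSDP. Their proof finds the maximal cliques of a chordal graph and then invokes the general decomposition theorem for chordally sparse matrices. We give a short proof that needs neither step. We write the large matrix as $-R^\top R$ and insert a telescoping sum of orthogonal projections between the two factors. The terms of this sum are the required small matrices. The argument has no induction and no matrix inverse, and singular matrices need no separate treatment. We also give a brief, independent proof of the clique description. Finally, we show that the second-level program Chordal-DeepSDP-2 is not always equivalent to DeepSDP, which answers a conjecture of the same authors.

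## I. Introduction

A neural network used in a control loop should come with a guarantee on its behavior over all admissible inputs. The DeepSDP method of Fazlyab, Morari, and Pappas [1] obtains such guarantees from one linear matrix inequality (LMI), $Z(\gamma)\preceq0$. This LMI has a row for every neuron, which makes it expensive for deep networks.

Xue, Lindemann, and Alur [2] showed that it can be split into LMIs that each involve only three layers. Their main theorem states that the split program, Chordal-DeepSDP, admits exactly the same multipliers $\gamma$ as DeepSDP, for every quadratic specification. The proof has three stages. Four auxiliary lemmas locate the zeros of $Z(\gamma)$. Two more show that an enlarged sparsity graph is chordal and list its maximal cliques. The splitting itself is then imported from the general theory of chordally sparse matrices.

Our observation is that the zeros of $Z(\gamma)=-R^\top R$ say that columns of $R$ belonging to distant layers are orthogonal. Projecting onto the span of the first $k$ layers therefore produces the splitting directly. This paper makes three **contributions**:

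- We prove the equivalence of DeepSDP and Chordal-DeepSDP [2, Theorem 2] with one formula for the small matrices. The proof uses no graph theory and cites no decomposition theorem. It covers all quadratic specifications and the adjacent-layer abstractions of [2, Theorem 4].
- We recover chordality and the maximal cliques [2, Theorem 1] from a single observation about least vertices. The equivalence no longer depends on this result.
- We disprove the conjecture of [2, Remark 2] on Chordal-DeepSDP-2, and give a condition under which a double decomposition is exact.

### A. Related Work

Newton and Papachristodoulou [3] exploited chordal sparsity in DeepSDP for specifications on the output. The authors of [2] extended this to specifications that couple the input with the output.

The general decomposition theorem is due to Griewank and Toint [4] and to Agler, Helton, McCullough, and Rodman [5]. The simplest proofs we know are that of Kakimura [6] and the one by Cholesky factorization without fill-in [7, Section 9.2], [8, Appendices A and B]. Both follow a perfect elimination ordering. Kočvara [9, Corollary 1] treats bordered patterns like ours by reduction to the general theorem. Xu and Sivaranjani [10] use a block Cholesky recursion for strict block tridiagonal LMIs in Lipschitz estimation.

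The tools used here are classical. Differences of nested projections underlie Gram–Schmidt orthogonalization. The closest argument we know is that of Kela et al. [11, Lemma 1 and Proposition 1]. They split a covariance matrix by successive conditioning, and find the support of each term by noting when two consecutive conditional expectations agree. They start from given independent latent variables, whereas our projections are built from the matrix itself. Our least-vertex argument is the usual one for perfect elimination orderings [7].

## II. Background and Problem Formulation

A feedforward network $f:\mathbb R^{n_1}\to\mathbb R^m$ with activation $\phi$ is given by

$$
x_{k+1}=\phi(W_kx_k+b_k)\quad(1\le k<K),\qquad f(x_1)=W_Kx_K+b_K,
$$

where $x_k\in\mathbb R^{n_k}$ and $n_k\ge1$. Put $N=n_1+\dots+n_K$ and $[n]=\{1,\dots,n\}$. For a symmetric matrix $M$, we write $M[w_1,\dots,w_r]$ for $w^\top Mw$, where $w$ stacks $w_1,\dots,w_r$.

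### A. The DeepSDP Program

We specify the matrix of DeepSDP through its quadratic form. From now on, $x_1,\dots,x_K$ and a scalar $t$ are free variables. Let $u_k=W_kx_k+b_kt$, let $u$ stack $u_1,\dots,u_{K-1}$, and let $v$ stack $x_2,\dots,x_K$. Then $Z(\gamma)\in\mathbb S^{N+1}$ is defined by

$$
Z(\gamma)[x_1,\dots,x_K,t]=P[x_1,t]+Q[u,v,t]+S[x_1,\,W_Kx_K+b_Kt,\,t].\tag{1}
$$

The three terms are the forms of $Z_{\rm in}$, $Z_{\rm ac}$, and $Z_{\rm out}$ in [2]. The symmetric matrices $P$, $Q$, and $S$ describe the input set, the activations, and the specification. Each may depend on a multiplier $\gamma$ from a permissible set $\Gamma$.

As in [2], the activation matrix is $Q=Q_{\rm sec}+Q_{\rm adj}$, where

$$
Q_{\rm sec}=\begin{bmatrix}-2\alpha\beta T&(\alpha+\beta)T&q_{13}\\(\alpha+\beta)T&-2T&q_{23}\\q_{13}^\top&q_{23}^\top&q_{33}\end{bmatrix},
\qquad
Q_{\rm adj}[u,v,t]=\sum_{k=1}^{K-1}Q_k[u_k,x_{k+1},t].\tag{2}
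$$

Here $[\alpha,\beta]$ is the sector of the activation and $T$ is diagonal. The symmetric matrices $Q_k$ are the adjacent-layer abstractions, and $Q_k=0$ gives the basic setting of [2, Section III]. DeepSDP is the problem

$$
\text{find }\gamma\in\Gamma\quad\text{subject to}\quad Z(\gamma)\preceq0.\tag{3}
$$

When $P$ and $Q$ are valid abstractions, a solution certifies that $S[x,f(x),1]\le0$ on the input set [1]. Our proof uses only the shape of (1) and (2).

### B. Sparsity Notation

For $\mathcal C\subseteq[n]$, the matrix $E_{\mathcal C}$ selects the coordinates in $\mathcal C$. A symmetric matrix $X$ is *supported on* $\mathcal C$ if its rows and columns outside $\mathcal C$ vanish. In that case $X=E_{\mathcal C}^\top YE_{\mathcal C}$, where $Y=E_{\mathcal C}XE_{\mathcal C}^\top$ is its principal submatrix on $\mathcal C$.

A *clique* of a graph is a set of pairwise adjacent vertices. A graph is *chordal* if each cycle on four or more vertices has two nonconsecutive vertices that are adjacent. These two notions are needed only for Theorem 1.

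## III. Chordal-DeepSDP via Orthogonal Projections

Assume $K\ge3$. Let $\mathcal V_k\subseteq[N+1]$ index the coordinates of $x_k$, and let $N+1$ index $t$. Define

$$
\mathcal H=\mathcal V_K\cup\{N+1\},\qquad p=K-2,\qquad
\mathcal C_k=\mathcal V_k\cup\mathcal V_{k+1}\cup\mathcal H\quad(1\le k\le p).
$$

For $K=2$ one must take $p=1$ and $\mathcal C_1=[N+1]$, and Theorems 1 and 2 are then trivial.

We need one fact about the network. It is read off from (1) in Appendix A.

**Lemma 1.** *The $(\mathcal V_i,\mathcal V_j)$ block of $Z(\gamma)$ is zero whenever $i,j\le K-1$ and $|i-j|\ge2$.*

Let $\mathcal G$ be the graph on $[N+1]$ whose non-edges are exactly the pairs in these blocks. This is the graph $\mathcal G([N+1],\mathcal F)$ of [2]. The following description of it is proved in Appendix B and is not used afterwards.

**Theorem 1** ([2, Theorem 1]). *The graph $\mathcal G$ is chordal, and its maximal cliques are exactly $\mathcal C_1,\dots,\mathcal C_p$.*

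Chordal-DeepSDP is the problem

$$
\begin{aligned}
\text{find}\quad&\gamma\in\Gamma,\ Z_1,\dots,Z_p\\
\text{subject to}\quad&Z_1,\dots,Z_p\preceq0,\qquad Z(\gamma)=\sum_{k=1}^pE_{\mathcal C_k}^\top Z_kE_{\mathcal C_k}.
\end{aligned}\tag{4}
$$

The next lemma constructs the matrices $Z_k$. We state it for an arbitrary partition so that it can be reused in Section IV.

**Lemma 2.** *Let $p\ge1$, and let $\mathcal V_1,\dots,\mathcal V_{p+1},\mathcal H$ be any partition of $[n]$. Suppose that $X\in\mathbb S^n$ satisfies $X\preceq0$, and that its $(\mathcal V_i,\mathcal V_j)$ block is zero whenever $|i-j|\ge2$. Then $X$ is a sum of $p$ negative semidefinite matrices, the $k$th of which is supported on $\mathcal V_k\cup\mathcal V_{k+1}\cup\mathcal H$.*

*Proof.* Write $X=-R^\top R$, for instance with $R=(-X)^{1/2}$. Let $R_j$ consist of the columns of $R$ indexed by $\mathcal V_j$, so that $R_i^\top R_j=0$ for $|i-j|\ge2$.

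Put $\Pi_0=0$ and $\Pi_p=I$. For $0<k<p$, let $\Pi_k$ be the orthogonal projection onto the span of the columns of $R_1,\dots,R_k$. The ranges are nested, so $\Pi_{k-1}\preceq\Pi_k$, and every term of the telescoping sum

$$
X=\sum_{k=1}^p-R^\top(\Pi_k-\Pi_{k-1})R\tag{5}
$$

is negative semidefinite. The $k$th term has the stated support because $(\Pi_k-\Pi_{k-1})R_j=0$ for $j\notin\{k,k+1\}$:

- If $j<k$, both projections fix the columns of $R_j$.
- If $j>k+1$, then $k<p$ and the columns of $R_j$ are orthogonal to those of $R_1,\dots,R_k$, so both projections send them to zero. ∎

**Theorem 2** ([2, Theorem 2]). *A multiplier $\gamma$ solves DeepSDP (3) if and only if there are $Z_1,\dots,Z_p$ such that $(\gamma,Z_1,\dots,Z_p)$ solves Chordal-DeepSDP (4).*

*Proof.* If (4) holds, then $Z(\gamma)$ is a sum of negative semidefinite matrices, so (3) holds. If (3) holds, then Lemma 1 allows us to apply Lemma 2 to $X=Z(\gamma)$. Take $Z_k$ to be the principal submatrix on $\mathcal C_k$ of the $k$th term of (5). ∎

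**Remark 1.** The proof leaves $\gamma$ unchanged. Hence any objective in $\gamma$ has the same optimal value and the same optimal multipliers in both programs. This includes the reachability variant of [2], in which $S$ depends on $\gamma$.

## IV. The Double Decomposition

Chordal-DeepSDP-2 [2, Section IV-A] splits the $k$th term of (4) once more, for $2\le k\le p$. The two parts are negative semidefinite and are supported on $\mathcal H$ and on

$$
\mathcal D_k=\mathcal V_k\cup\mathcal V_{k+1}\cup\{N+1\}.
$$

The authors of [2] conjecture in their Remark 2 that this loses nothing.

Splitting the last term forces the $(\mathcal V_{K-1},\mathcal V_K)$ block of $Z(\gamma)$ to vanish. We therefore study the more permissive program that leaves this term whole. It asks for $\gamma\in\Gamma$ such that $Z(\gamma)$ is a sum of negative semidefinite matrices supported on the sets

$$
\mathcal C_1,\qquad\mathcal C_p,\qquad\mathcal H,\qquad\mathcal D_k\quad(1<k<p).\tag{6}
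$$

Every solution of Chordal-DeepSDP-2 gives a solution of (6), and every solution of (6) solves (3). The following result is proved in Appendix C.

**Theorem 3.**

*(a) If the block of $S$ that couples the input with the output is zero, then (3) and (6) admit the same multipliers.*

*(b) There is a ReLU network with $K=5$, together with a quadratic specification and the abstraction $Q=Q_{\rm sec}$, for which (3) is feasible and (6) is not. In particular, Chordal-DeepSDP-2 is not in general equivalent to Chordal-DeepSDP.*

**Remark 2.** It is known that every nonchordal pattern carries semidefinite matrices with no clique decomposition [8, Remark 2.1]. Part (b) realizes this obstruction within DeepSDP, in such a way that no choice of multipliers avoids it.

## V. Discussion

The proof of Theorem 2 rests on two facts of linear algebra: a positive semidefinite matrix has a square root, and orthogonal projections onto nested subspaces are ordered. The factor $R$ need not be triangular or sparse, so no result on sparse factorization is being assumed.

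One could also shorten [2] by specializing the elimination proofs [6]–[8] to the pattern of Lemma 1. That route still needs an induction. At each step one must show that the Schur complement is semidefinite, show that it keeps the pattern, and deal with a possibly singular pivot. Singular matrices cannot be ignored: in the example of Theorem 3(b), the only feasible $Z(\gamma)$ is singular.

Formula (5) removes the induction and these three checks, since all its terms are defined at once from the original matrix. When $X\prec0$, they agree with the terms produced by block Cholesky elimination. What we simplify is thus the proof. The program (4) and its computational cost are those of [2].

## VI. Conclusion

The equivalence of DeepSDP and Chordal-DeepSDP follows from one telescoping sum of orthogonal projections, with no restriction on the specification or on the adjacent-layer abstractions. The same identity shows that the double decomposition (6) is exact for specifications without an input-output cross term. With such a term, exactness can fail.

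## Appendix

### A. Proof of Lemma 1

Since $T$ is diagonal, (2) shows that $Q[u,v,t]$ is a sum over $k$ of quadratic forms in $(u_k,x_{k+1},t)$, and hence in $(x_k,x_{k+1},t)$. The other two terms of (1) involve only $(x_1,x_K,t)$. So no term multiplies a coordinate of $x_i$ by a coordinate of $x_j$ when $i,j\le K-1$ and $|i-j|\ge2$. ∎

### B. Proof of Theorem 1

Each $\mathcal C_k$ is a clique. Moreover, every vertex $w$ lies in some $\mathcal C_k$ together with all its larger neighbors. Indeed, if $w\in\mathcal V_k$ with $k<p$, then $\mathcal C_k$ works. Otherwise $\mathcal C_p$ contains every index from $w$ onward.

Apply this to the least vertex of a cycle of length at least four. Its two neighbors on the cycle lie in a common $\mathcal C_k$ and so are joined by a chord. Thus $\mathcal G$ is chordal.

Apply it next to the least vertex of a clique. The whole clique then lies in some $\mathcal C_k$. Finally, none of the $\mathcal C_k$ contains another, because $\mathcal V_k\subseteq\mathcal C_k\setminus\mathcal C_l$ and $\mathcal V_{l+1}\subseteq\mathcal C_l\setminus\mathcal C_k$ for $k<l$. They are therefore exactly the maximal cliques. ∎

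### C. Proof of Theorem 3

*(a)* Let $\gamma$ solve (3). By hypothesis, the last term of (1) has no product of $x_1$ with $x_K$. The argument of Appendix A then shows that the $(\mathcal V_i,\mathcal V_j)$ block of $Z(\gamma)$ is zero for all $i,j\le K$ with $|i-j|\ge2$.

Apply Lemma 2 to the partition $\mathcal V_1,\dots,\mathcal V_K,\{N+1\}$. It gives negative semidefinite summands supported on $\mathcal D_1,\dots,\mathcal D_{K-1}$. Since $\mathcal D_1\subseteq\mathcal C_1$ and $\mathcal D_{K-2}\cup\mathcal D_{K-1}=\mathcal C_p$, the multiplier $\gamma$ solves (6). The converse is immediate.

*(b)* Take $K=5$, all dimensions equal to $1$, all $W_k=1$, and all $b_k=0$, so that $f(x)=\max(x,0)$. Take the input set $\mathbb R$ with $P=0$. Use $Q=Q_{\rm sec}$ with sector $[0,1]$, with $T=\operatorname{diag}(\lambda_1,\dots,\lambda_4)\succeq0$, and with $q_{13},q_{23},q_{33}$ zero. Let

$$
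S[x,y,t]=4y^2-4x^2+(x-y)^2.
$$

The form (1) becomes

$$
g_\lambda(x)=4x_5^2-4x_1^2+(x_1-x_5)^2+2\sum_{k=1}^4\lambda_kx_{k+1}(x_k-x_{k+1}).
$$

For $\lambda=(4,4,4,4)$ and $d_k=x_k-x_{k+1}$, the identity $2x_{k+1}d_k=x_k^2-x_{k+1}^2-d_k^2$ gives

$$
g_\lambda(x)=(d_1+\dots+d_4)^2-4(d_1^2+\dots+d_4^2).\tag{7}
$$

This is nonpositive by the Cauchy–Schwarz inequality, so (3) is feasible.

Now suppose that some $\lambda$ solves (6). Then $g_\lambda\le0$ and $g_\lambda(1,\dots,1)=0$, so the gradient vanishes at $(1,\dots,1)$. Its first four entries there are $2\lambda_1-8$ and $2(\lambda_k-\lambda_{k-1})$ for $k=2,3,4$. Hence $\lambda=(4,4,4,4)$.

Set $t=0$. By (7), $g_\lambda$ vanishes whenever $x_1,\dots,x_5$ is an arithmetic progression. Every summand in (6) is nonpositive, so every summand vanishes there too. Any pair $(x_2,x_3)$ extends to an arithmetic progression. The summand on $\mathcal D_2=\{2,3,6\}$ is therefore identically zero at $t=0$.

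The remaining supports are $\mathcal C_1=\{1,2,5,6\}$, $\mathcal C_3=\{3,4,5,6\}$, and $\mathcal H=\{5,6\}$. None contains both $2$ and $3$, so the coefficient of $x_2x_3$ in $g_\lambda$ must be zero. By (7) it equals $8$, a contradiction. ∎
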